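# Stabilization limits of linear dynamical systems with renewal transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-triggered stochastic hybrid systems (TTSHS) in which a linear system is corrected, through given input directions, at the events of a renewal process. The state is known at each event, but the time of the next event is not. Existing criteria decide mean-square stabilizability one system at a time. We ask how much instability a timing distribution can handle for *all* stabilizable systems of *all* dimensions, and call this amount its capacity. Instability is measured by the sum of the real parts of the unstable eigenvalues. For intervals with mean $m$ and coefficient of variation $\sigma\to0$, whose standardized distributions have uniformly bounded densities and exponential tails, we find the capacity to leading order. If the non-decaying modes have angular frequencies at most $\Omega$, it is $m^{-1}\ln(1/\sigma)$ for $\Omega m\le\pi/2$, then $m^{-1}\sin(\Omega m)\ln(1/\sigma)$ for $\pi/2<\Omega m<\pi$, and $\pi^2\sigma^2/m$ for $\Omega m\ge\pi$. Thus a small amount of timing noise is what limits the capacity below the Nyquist frequency, and what creates it above. When frequencies are unrestricted, the capacity of every interval density is determined within a factor of four by a scalar test on its moment generating function. It never exceeds $1/(2m)$, and Poisson timing attains this value. The same bounds hold for sample-and-hold control.

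## 1. Introduction

In a TTSHS, continuous linear dynamics are interrupted by resets whose timing is set by a renewal process. Such models describe networked control loops [2], as well as gene products in dividing cells [1]. Soltani and Singh [1] expressed their first two steady-state moments, and an eigenvalue condition for the stability of these moments, in terms of the inter-event distribution. They also found that more random timing can reduce noise in a scalar model of gene expression. Here we ask the corresponding question about stability, in any dimension. When can the eigenvalue condition of [1] be met by a suitable reset, and does randomness in timing help or hurt?

Randomly sampled control has been studied since the 1950s; see the survey [4]. For a given system, mean-square stabilizability can be tested through Riccati equations or matrix inequalities [5, 6, 7, 8]. The size of these tests grows with the dimension, and they do not display the role of the timing distribution. For channels with limited data rate, fading or packet loss there are simple limits in terms of the unstable eigenvalues [9, 10, 11]. To our knowledge, the corresponding dimension-free limit for a noisy clock has not been determined.

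There are several earlier signs that timing noise can be useful. Periodic sampling can destroy controllability [12], whereas Poisson sampling is free of aliasing [13]. Kushner and Tobias [3] gave numerical examples of fixed feedback loops that are stabilized by jitter. Park and Sahai [14] showed that nonuniform sampling removes the effect of eigenvalue cycles in intermittent Kalman filtering. Their estimator knows each sampling interval before using the sample, while our controller must act before the interval is drawn.

We obtain the following results.

- For nearly periodic timing that satisfies a regularity condition, we find the largest instability that can always be stabilized, with its sharp leading constant, for every frequency band (Theorem 3.1). This is the main result.
- For an arbitrary interval density and unrestricted frequencies, two-dimensional oscillators determine this limit within a factor of four (Theorem 3.2).
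- For unrestricted frequencies, no interval density has a higher limit than Poisson timing of the same rate, and every optimal density has a coefficient of variation above an absolute constant (Theorem 3.3). The upper bound extends to a class of correlated clocks (Theorem 5.1).

Proofs are collected in the appendices.

*Notation*: Expected values are written $\langle\cdot\rangle$. The symbols $\top$ and $*$ denote the transpose and the adjoint, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm. We write $X\succ0$ ($X\succeq0$) for a positive definite (semidefinite) matrix.

## 2. Linear TTSHS with controlled resets

Events occur at times $0=t_0<t_1<\cdots$. The intervals $\tau_s=t_s-t_{s-1}$ are independent copies of a positive random variable $\tau$ with probability density function (pdf) $f$ and finite mean $m$. Its coefficient of variation is $\sigma$, and its moment generating function is
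$$M(z)=\langle e^{z\tau}\rangle .$$
A *plant* is a pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$. Its state obeys
$$\frac{dx}{dt}=Ax,\qquad x(t_s^+)=x(t_s^-)+Bv_s. \tag{1}$$
A *causal rule* chooses $v_s$ as a function of the initial state and $\tau_1,\dots,\tau_s$. The linear rule $v_s=Kx(t_s^-)$ gives a TTSHS with reset matrix $J=I+BK$.

We say that $f$ *stabilizes* the plant if $\langle\|e^{A\tau}\|^2\rangle<\infty$ and, for some $K$, all eigenvalues of
$$(J\otimes J)\,\langle e^{A\tau}\otimes e^{A\tau}\rangle \tag{2}$$
lie inside the unit circle. This is the second-moment condition of [1, Theorem 3.4] without multiplicative reset noise. Constant drift and additive reset noise do not enter it, so we omit them. If $\langle\|e^{A\tau}\|^2\rangle=\infty$, any nondegenerate reset noise makes the second moment infinite. If this expectation is finite but no $K$ works, then no causal rule, linear or not, drives the second moments to zero from every initial state (Lemma A.1).

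A plant is *admissible* if it is stabilizable in the ordinary sense, that is, if no left eigenvector of $A$ with eigenvalue in $\operatorname{Re}\lambda\ge0$ annihilates $B$. Its *entropy* and *bandwidth* are
$$h(A)=\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda,\qquad \omega(A)=\max_{\operatorname{Re}\lambda\ge0}|\operatorname{Im}\lambda| .$$
Here $\lambda$ runs over the eigenvalues of $A$ with multiplicity, and an empty maximum is zero.

**Definition 2.1.** For $0\le\Omega\le\infty$, the *capacity* $C_\Omega(f)$ is the supremum of all $H\ge0$ such that $f$ stabilizes every admissible plant with $\omega(A)\le\Omega$ and $h(A)<H$.

The dimension, the number of inputs and the Jordan structure are unrestricted. The gain $K$ may depend on the plant and on $f$.

## 3. Stabilization capacity of renewal timing

### 3.1. Nearly periodic timing

Write $\tau=m(1+\sigma\xi)$, so that $\xi$ has mean zero and variance one. We call $f$ *$\Lambda$-regular* if the density of $\xi$ is at most $\Lambda$ and $\langle e^{|\xi|/\Lambda}\rangle\le\Lambda$. Uniform distributions and gamma distributions with $\sigma\le1$ are regular with a common $\Lambda$.

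**Theorem 3.1.** *Fix $\Lambda>0$ and $w\in[0,\infty]$, and let $\Omega=w/m$. As $\sigma\to0$, uniformly over $\Lambda$-regular pdfs,*
$$
m\,C_\Omega(f)=(1+o(1))\times
\begin{cases}
\ln(1/\sigma), & 0\le w\le\pi/2,\\
\sin(w)\,\ln(1/\sigma), & \pi/2<w<\pi,\\
\pi^2\sigma^2, & \pi\le w\le\infty .
\end{cases} \tag{3}
$$
*In each case, single-input plants suffice for the upper bound.*

The proof is in Appendices B and C.

In the first regime each event compensates for about $\ln(1/\sigma)$ units of entropy. To leading order this equals $\frac12\ln(1+\sigma^{-2})$, the mean-square capacity of a fading channel whose gain has the same coefficient of variation [10].

In the second regime the capacity is reduced, although no aliasing occurs yet. The plants that force the factor $\sin w$ have many weakly unstable modes at the edge of the band, and their dimension is of order $\ln(1/\sigma)$.

In the third regime the dependence on $\sigma$ is reversed. The phase factor $\langle e^{2\pi it_s/m}\rangle$ decays at a rate close to $2\pi^2\sigma^2$ per event. The theorem therefore says that, to leading order, all plants can be stabilized as long as $2h(A)$ stays below the rate at which the clock forgets its phase.

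### 3.2. Arbitrary timing distributions

For any pdf $f$, define
$$C^{\rm osc}(f)=\sup\Big\{H\ge0:\ M(a)<\infty\ \text{ and }\ |M(a+i\omega)-1|>M(a)-1\ \text{ for all } 0<a<H,\ \omega\ne0\Big\}. \tag{4}$$
The inequality in (4) is necessary for stabilizing a single-input oscillator with eigenvalues $(a\pm i\omega)/2$. It turns out to control plants of every dimension.

**Theorem 3.2.** *For every pdf $f$ with finite mean,*
$$\tfrac14\,C^{\rm osc}(f)\le C_\infty(f)\le C^{\rm osc}(f).$$

See Appendix D for the proof.

### 3.3. The best timing distribution

Let $u=\sum_{s\ge1}f^{*s}$ be the renewal density, where $f^{*s}$ is the $s$-fold convolution. Thus $u(t)$ is the event rate at time $t$ after an event.

**Theorem 3.3.** *Let $f$ be any pdf with finite mean $m$.*

1. *$C_\infty(f)\le 1/(2m)$.*
2. *Equality holds if $u\le1/m$ almost everywhere.*
3. *For every $\delta>0$ there is $\sigma_0>0$, depending only on $\delta$, such that $\sigma<\sigma_0$ implies $mC_\infty(f)\le(1+\delta)\pi^2\sigma^2$.*

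The proof is in Appendix E. Part 2 covers Poisson timing, for which $u=1/m$. The resulting sufficient condition $2h(A)<1/m$ is then the continuous-time counterpart of the packet-loss threshold in [10, 11]. Part 1 shows that no other density gives a better guarantee. Part 3 needs no regularity, so a distribution with small $\sigma$ is never optimal, whatever its shape.

## 4. Quantifying the effect of jitter in networked control

Consider $dy/dt=A_0y+B_0r$, where the input $r$ is updated at the events and held constant between them. This has the form (1) with
$$x=\begin{bmatrix}y\\ r\end{bmatrix},\qquad A=\begin{bmatrix}A_0&B_0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\ I\end{bmatrix}.$$
The pair $(A,B)$ is admissible when $(A_0,B_0)$ is, and it has the same entropy and bandwidth. Hence all lower bounds of Section 3 apply.

Conversely, $A_0y+B_0r$ obeys (1) for the pair $(A_0,B_0)$, with $v_s$ equal to the jump in $r$. Every plant used for our upper bounds has an invertible state matrix, so this variable can start from any value. By Lemma A.1, the upper bounds also hold within the class of sample-and-hold systems.

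For gamma-distributed intervals with shape $k=1/\sigma^2$ we obtain
$$mC_\infty\le\frac k2\quad(k<1),\qquad mC_\infty=\frac12\quad(k=1,2),\qquad mC_\infty\sim\frac{\pi^2}{k}\quad(k\to\infty).$$
The first bound follows from a scalar plant, since $M(k/m)=\infty$. For $k=2$ we used $u(t)=(1-e^{-4t/m})/m$. At a fixed event rate, the capacity is therefore largest at an intermediate level of timing noise.

As an example, take a controllable single-input oscillator with eigenvalues $1\pm1000\pi i\ {\rm s}^{-1}$. Drive it by a gamma clock with $m=1$ ms and $\sigma=0.01$. Then
$$|M(2+2000\pi i)-1|\approx3\times10^{-5},\qquad M(2)-1\approx2\times10^{-3}.$$
By Lemmas A.1 and A.3, no causal rule stabilizes this plant or any sufficiently close one. By Theorem 3.3, a Poisson clock with only five events per second does stabilize it.

## 5. TTSHS with correlated event times

The upper bound $1/(2m)$ does not require independent intervals. Let $\mathcal G_s$ be the increasing $\sigma$-fields that describe the information available at the events, so that $t_s$ and $v_s$ are $\mathcal G_s$-measurable. We replace the renewal assumption by two conditions.

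- **(J)** There is a deterministic function $\chi$, with $\chi(\omega)\to0$ as $|\omega|\to\infty$, such that $|\langle e^{i\omega\tau_{s+1}}\mid\mathcal G_s\rangle|\le\chi(\omega)$ almost surely for all $s$.
- **(R)** For every $m'<m$, the probability of $t_s<m's$ decays exponentially in $s$.

The first condition says that every interval contains some unpredictable jitter. The second limits the event rate to $1/m$. Both hold, for instance, for a periodic schedule whose event times are displaced by independent, identically distributed errors with a density on $(-m/2,m/2)$.

**Theorem 5.1.** *Assume (J) and (R), and let $H>1/(2m)$. There are a controllable single-input plant with $h(A)=H$ and an initial state such that $\langle|x(t_s^-)|^2\rangle$ grows at least exponentially in $s$ for every choice of $\mathcal G_s$-measurable inputs.*

The proof is in Appendix F.

## 6. Conclusion

We have determined how much instability a nearly periodic, regular renewal clock can stabilize, uniformly in the dimension of the plant. As the clock becomes more precise, this amount diverges logarithmically for bands below the Nyquist frequency and vanishes quadratically for bands that reach it. When frequencies are unrestricted, Poisson timing gives the best guarantee among interval densities with a given mean.

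Capacity is a worst-case quantity, and individual plants with larger entropy may still be stabilizable. We have not found its exact value for a general pdf, nor characterized all pdfs that attain $1/(2m)$. The transition between the last two regimes of (3), where $w\to\pi$ and $\sigma\to0$ together, also remains open.

## Appendix A. Auxiliary lemmas

Define the linear maps
$$\mathcal K(S)=\langle e^{A^\top\tau}Se^{A\tau}\rangle,\qquad \mathcal K^*(X)=\langle e^{A\tau}Xe^{A^\top\tau}\rangle,\qquad \mathcal AX=AX+XA^\top,$$
and put $F(z)=1/(M(z)-1)$. The eigenvalues of $\mathcal A$ are the sums $\lambda+\bar\mu$ formed from eigenvalues of $A$. When $M$ is analytic near them, $\mathcal K^*=M(\mathcal A)$.

The *unstable part* of a plant is the pair induced on the quotient by the spectral subspace for $\operatorname{Re}\lambda\le0$. It is controllable if the plant is admissible.

The first three lemmas adapt standard duality and Riccati arguments; compare [5, 6, 10, 11].

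**Lemma A.1.** *Let $\langle\|e^{A\tau}\|^2\rangle<\infty$. Then $f$ fails to stabilize $(A,B)$ if and only if there is a real symmetric $S\ne0$ with*
$$S\succeq0,\qquad SB=0,\qquad \mathcal K(S)\succeq S. \tag{5}$$
*In that case $\langle x(t_s^-)^\top Sx(t_s^-)\rangle$ is nondecreasing under every causal rule.*

*Proof.* If (5) holds, a reset leaves $x^\top Sx$ unchanged, and the next interval does not decrease its conditional expectation. This proves the last assertion and rules out stability of (2).

Suppose that (5) has no nonzero solution. If $B$ has rank $n$, take $J=0$. Otherwise let the columns of $E$ be a basis of $\ker B^\top$.

We claim that $E^\top(G-\mathcal K^*(G))E\succ0$ for some $G\succ0$. If not, we can separate the convex cone of these matrices from the positive definite cone. This gives a nonzero $Z\succeq0$ with $\operatorname{tr}[ZE^\top(G-\mathcal K^*(G))E]\le0$ for all $G\succ0$. Then $S=EZE^\top$ satisfies (5), a contradiction.

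Put $Y=E^\top GE$, $L=GEY^{-1}$ and $J=LE^\top$. Since $E^\top J=E^\top$, we have $J=I+BK$ for some $K$. Since $LYL^\top\preceq G$, the positive map $\Psi(X)=E^\top\mathcal K^*(LXL^\top)E$ satisfies $\Psi(Y)\prec Y$. Its spectral radius is thus less than one. The map $X\mapsto J\mathcal K^*(X)J^\top$, whose matrix is (2), has the same nonzero eigenvalues. ∎

**Lemma A.2.** *Let $(A,B)$ be admissible, and let $M$ be finite at some point greater than $2h(A)$. Suppose that $M(\lambda+\bar\mu)\ne1$ whenever $\lambda,\mu$ are eigenvalues in the closed right half-plane with $\lambda+\bar\mu\ne0$. If the unstable part is trivial, or if on the unstable part*
$$G:=F(\mathcal A)(BB^\top)\succ0, \tag{6}$$
*then $f$ stabilizes the plant.*

*Proof.* Suppose that $S\neq0$ satisfies (5), and put $W=\mathcal K(S)-S\succeq0$. Pass to the quotient by the largest $A$-invariant subspace of $\ker S$. The quotient plant is admissible, (5) still holds, and now no eigenvector lies in $\ker S$.

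Let $Ay=\mu y$ in this quotient, with $y\ne0$ and $\operatorname{Re}\mu\le0$. The identity $y^*Wy=(M(2\operatorname{Re}\mu)-1)\,y^*Sy$ forces $\operatorname{Re}\mu=0$ and $Wy=0$. That is,
$$\big(M(A^\top+\mu I)-I\big)Sy=0 .$$
The function $(M(z)-1)/z$, with value $m$ at zero, does not vanish on the spectrum of $A^\top+\mu I$. This follows from the hypothesis and from $|M(z)|<1$ for $\operatorname{Re}z<0$. Hence $(A^\top+\mu I)Sy=0$. Since $Sy\ne0$ and $B^\top Sy=0$, this contradicts admissibility.

The quotient therefore has only unstable eigenvalues, so $S$ descends to the unstable part of the original plant. There $\mathcal K^*(G)-G=BB^\top$, and hence
$$\operatorname{tr}(WG)=\operatorname{tr}(SBB^\top)=0 .$$
Thus $W=0$. Since $\mathcal K-I$ is invertible on the unstable part, $S=0$, a contradiction. Lemma A.1 completes the proof. ∎

**Lemma A.3.** *Let $(A,b)$ be a single-input plant with distinct eigenvalues $\lambda_1,\dots,\lambda_n$ in the open right half-plane. If $f$ stabilizes it, then the matrix $[F(\lambda_i+\bar\lambda_j)]$ has finite entries and is positive definite.*

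*Proof.* For $S\succeq0$ put $P=\mathcal K(S)$ and
$$\mathcal R(S)=P-\frac{Pbb^\top P}{1+b^\top Pb}.$$
This map is continuous. It is also monotone, because $x^\top\mathcal R(S)x=\min_v\{v^2+(x+bv)^\top P(x+bv)\}$.

For a stabilizing $K$, the solution of $\bar S=I+K^\top K+J^\top\mathcal K(\bar S)J$ satisfies $\bar S\succeq I$ and $\mathcal R(\bar S)\preceq\bar S$. Choose $Q\succ0$ with $A^\top Q+QA\succ0$, so that $\mathcal K(Q)\succ Q$. For small $\eta>0$ we then have $\eta Q\preceq\mathcal R(\eta Q)$ and $\eta Q\preceq\bar S$. The iterates of $\eta Q$ increase to a fixed point $S\succ0$. It satisfies $\mathcal K(S)-S=dd^\top$ for some vector $d$.

For eigenvectors $y_i$ of $A$, this gives
$$\big(M(\lambda_i+\bar\lambda_j)-1\big)\,y_j^*Sy_i=(d^\top y_i)\,\overline{(d^\top y_j)} .$$
The case $i=j$ shows that $d^\top y_i\neq0$. After scaling to $d^\top y_i=1$, we get $F(\lambda_i+\bar\lambda_j)=y_j^*Sy_i$. ∎

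We also use von Neumann's inequality [15] in its disc and half-plane forms.

- If $\|T\|\le1$ and $\varphi$ is analytic on the closed unit disc, then $\|\varphi(T)\|\le\max_{|\zeta|=1}|\varphi(\zeta)|$.
- If $Z+Z^*\preceq2cI$ and $\varphi$ is analytic and bounded on $\operatorname{Re}z\le c$, then $\|\varphi(Z)\|\le\sup_{\operatorname{Re}z=c}|\varphi(z)|$.

**Lemma A.4.** *Let $c>0$. Suppose that $M$ is finite at some point greater than $c$, and that $M(z)\ne1$ for $0<\operatorname{Re}z\le c$. Then*
$$R(z)=\frac1{mz}-F(z)$$
*is analytic and bounded on $\operatorname{Re}z\le c$. Every admissible plant with $2h\le c$, where $h=h(A)$, satisfies the hypotheses on $M$ in Lemma A.2. Its unstable part has coordinates in which $A+A^\top=BB^\top$. In these coordinates $\operatorname{tr}BB^\top=2h$ and*
$$G=\frac Im-R(\mathcal A)(BB^\top),\qquad \|\varphi(\mathcal A)(BB^\top)\|\le2h\sup_{\operatorname{Re}z=c}|\varphi(z)| \tag{7}$$
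*for every $\varphi$ that is analytic and bounded on $\operatorname{Re}z\le c$.*

*Proof.* Since $\tau$ has a density, $|M(z)|<1$ for $\operatorname{Re}z\le0$, $z\neq0$. By the Riemann–Lebesgue lemma, $M(z)\to0$ as $|z|\to\infty$ in $\operatorname{Re}z\le c$. The singularity of $R$ at zero is removable. This proves the first two assertions.

On the unstable part, $\int_0^\infty e^{-At}BB^\top e^{-A^\top t}dt$ is positive definite and solves $\mathcal AX=BB^\top$. Choose coordinates in which it equals $I$. This gives the formulas for the trace and for $G$.

In the Frobenius inner product, $\mathcal A+\mathcal A^*$ is the map $X\mapsto BB^\top X+XBB^\top$, whose norm is at most $4h\le2c$. The Frobenius norm of $BB^\top$ is at most $2h$. The half-plane inequality now gives the bound in (7). ∎

## Appendix B. Proof of Theorem 3.1 for $w<\pi$

Rescale time so that $m=1$ and $\Omega=w$. Put $\ell=\ln(1/\sigma)$. Let $\kappa=1$ if $\Omega\le\pi/2$, and $\kappa=1/\sin\Omega$ otherwise. We must show that $C_\Omega\sim\ell/\kappa$.

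Implied constants may depend on $\Lambda$, $\Omega$ and the fixed auxiliary parameters. They never depend on $\sigma$, the plant or its dimension. Regularity gives
$$M(z)=e^z\phi(\sigma z),\qquad \phi(y):=\langle e^{y\xi}\rangle=1+\tfrac12y^2+O(|y|^3)\quad\text{for }|y|\le\tfrac1{2\Lambda}. \tag{8}$$

### B.1. A dimension-free resolvent bound

Let $\lambda_1,\dots,\lambda_n$ have positive real parts with sum $h\le H$, and let $|\operatorname{Im}\lambda_i|\le\Omega$. Put
$$a_i=e^{-\lambda_i},\qquad \Theta(\zeta)=\prod_{i=1}^n\frac{\zeta-a_i}{1-\bar a_i\zeta}.$$
Bounding resolvents through such Blaschke products is a known technique [16]. We need a version with the sharp exponent and no dependence on $n$.

**Lemma B.1.** *For each $\kappa_1>\kappa$ there is $\vartheta\in(\Omega,\pi)$, depending only on $\Omega$ and $\kappa_1$, with the following properties.*

1. *$|\Theta(\zeta)|\ge e^{-\kappa_1h}$ whenever $|\arg\zeta|\ge\vartheta$.*
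2. *Let $\Gamma$ be the boundary of $\{e^{-H-1}\le|\zeta|\le e,\ |\arg\zeta|\le\vartheta\}$. If $\|T\|\le1$ and $T$ has eigenvalues $a_1,\dots,a_n$, then $\|(\zeta-T)^{-1}\|=O(e^{\kappa_1H})$ on $\Gamma$.*

*Proof.* Choose $0<\gamma\le\pi/2$ with $\Omega+\gamma<\pi$ and $1/\sin\gamma\le\kappa_1$. Take $\vartheta\in(\Omega+\gamma,\pi)$, and let $\Sigma$ be the sector $|\arg\zeta|\ge\Omega+\gamma$.

Consider $\zeta\in\Sigma$ with $|\zeta|=t\in(0,1)$, and one zero $a$ of $\Theta$. After a rotation we have $\zeta=-t$ and $a=e^{-\alpha+i\theta}$, with $|\theta|\le\pi-\gamma$. Put $\rho=\ln|(1+\bar at)/(t+a)|$ and $P=(t+a)(1+\bar at)$. Then
$$\sinh\rho=\frac{(1-t^2)(1-|a|^2)}{2|P|}. \tag{9}$$
If $|\theta|\ge\pi/2$, then $|\operatorname{Im}P|=|a|(1-t^2)|\sin\theta|\ge|a|(1-t^2)\sin\gamma$. If $|\theta|\le\pi/2$, then $\operatorname{Re}(e^{-i\theta}P)\ge|a|(1-t^2)$. In both cases
$$\sinh\rho\le\frac{\sinh\alpha}{\sin\gamma}\le\sinh(\kappa_1\alpha).$$
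Summing $\rho\le\kappa_1\alpha$ over the zeros proves part 1 inside the disc. Elsewhere $|\Theta|\ge1$.

We also have $|P|\ge t\sin^2\gamma$, so (9) gives $\rho\le\alpha(1-t^2)/(t\sin^2\gamma)$. Moreover $|\Theta(1/\bar\zeta)|=1/|\Theta(\zeta)|$. Hence there is $\eta>0$, depending only on $\gamma$, such that
$$\big|\ln|\Theta(\zeta)|\big|\le h/2\qquad\text{for }\zeta\in\Sigma,\ \big||\zeta|-1\big|\le2\eta. \tag{10}$$
Decrease $\eta$ so that a disc of radius $\eta$ lies in $\Sigma$ whenever it is centered on a ray $\arg\zeta=\pm\vartheta$ and meets the unit circle.

For $\zeta$ on these rays, define
$$\varphi(y)=\frac{1-\Theta(y)/\Theta(\zeta)}{\zeta-y}.$$
This function is analytic on the closed unit disc. By the Cayley–Hamilton theorem $\Theta(T)=0$, so $\varphi(T)=(\zeta-T)^{-1}$.

Let $|y|=1$. If $|y-\zeta|\ge\eta$, part 1 gives $|\varphi(y)|\le(1+e^{\kappa_1h})/\eta$. Otherwise, (10) and the maximum principle on the disc of radius $\eta$ about $\zeta$ give $|\varphi(y)|\le(1+e^h)/\eta$. Von Neumann's inequality proves part 2 on the rays.

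On the outer arc the resolvent has norm at most one. Since all singular values of $T$ are at most one, $\|T^{-1}\|\le|\det T|^{-1}=e^h$. On the inner arc the resolvent therefore has norm at most $2e^h$. ∎

### B.2. Comparison with periodic timing

Let $H\le2\ell$ and $D=\{-2\le\operatorname{Re}z\le2H+2,\ |\operatorname{Im}z|\le2\vartheta\}$. Since $2\vartheta<2\pi$, we have $z/(1-e^{-z})=O(\ell)$ on $D$. By (8),
$$M(z)-1=(e^z-1)\left(1+\frac{\sigma^2z^2/2+O(\sigma^3|z|^3)}{1-e^{-z}}\right).$$
The last factor tends to one uniformly, so $M\ne1$ on $D\setminus\{0\}$ for small $\sigma$. Inverting gives
$$F(z)=\frac1{e^z-1}+e^{-z}\Delta(z),\qquad \Delta(z)=-\frac{\sigma^2}2\Big(\frac z{1-e^{-z}}\Big)^2+\Delta_1(z). \tag{11}$$
Here $\Delta$ and $\Delta_1$ are analytic on $D$, with $\Delta=O(\sigma^2\ell^2)$ and $\Delta_1=O(\sigma^3\ell^3)$.

### B.3. Lower bound

Fix $\kappa_1>\kappa$ and $0<\delta<1$, and let $H=(1-\delta)\ell/\kappa_1$. Consider an admissible plant with $\omega(A)\le\Omega$ and $h(A)\le H$. By B.2, the hypotheses on $M$ in Lemma A.2 hold. We pass to the unstable part and put $T=e^{-A}$.

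Since $\Omega<\pi$, we have $A=-\log T$ for the principal logarithm. Thus $A$ is a polynomial in $T$, and $(T,B)$ is controllable. It follows that
$$(e^{\mathcal A}-I)^{-1}(BB^\top)=\sum_{k\ge1}T^kBB^\top(T^\top)^k\succ0 .$$
Choose coordinates in which this matrix is $I$. Then $X:=TBB^\top T^\top=I-TT^\top$, so $\|T\|\le1$ and $\|X\|\le1$. By (11) and Cauchy's formula,
$$G-I=\Delta(\mathcal A)X=\frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\Delta(-\log\zeta-\log\zeta')\,(\zeta-T)^{-1}X(\zeta'-T^\top)^{-1}\,d\zeta\,d\zeta' .$$
The contour has bounded length, so Lemma B.1 yields
$$\|G-I\|=O(\sigma^2\ell^2e^{2\kappa_1H})=O(\sigma^{2\delta}\ell^2).$$
Hence (6) holds for small $\sigma$, and $C_\Omega\ge(1-\delta)\ell/\kappa_1$.

### B.4. Upper bound

Fix $0<\kappa_0<\kappa<\kappa_1$ and $\delta>0$ with $(1+\delta)\kappa_1/\kappa_0<3/2$. Let $H=(1+\delta)\ell/\kappa_0$.

*The plant.* For $a=e^{-\alpha\pm i\Omega}$, formula (9) gives
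$$\lim_{\alpha\to0}\frac1\alpha\ln\left|\frac{1+\bar at}{t+a}\right|=\frac{1-t^2}{1+2t\cos\Omega+t^2},$$
locally uniformly in $t\in(0,1)$. The supremum of the right side is $\kappa$. It is approached as $t\to0$ if $\Omega\le\pi/2$, and attained at $t=(1-\sin\Omega)/|\cos\Omega|$ otherwise. Hence there are an interval $\mathcal I\subset(0,1)$ and $\alpha_0\in(0,1]$ such that
$$\left|\frac{1+\bar at}{t+a}\right|\ge e^{\kappa_0\alpha}\qquad(t\in\mathcal I,\ 0<\alpha\le\alpha_0). \tag{12}$$

Choose distinct numbers $\alpha_j\in[\alpha_0/2,\alpha_0]$. Take the eigenvalues $\alpha_j\pm i\Omega$, counted once if $\Omega=0$. Choose their number so that the entropy $h$ lies in $[H-2\alpha_0,H]$. The dimension $n$ is then of order $\ell$. Let $(A,b)$ be a real controllable plant with these eigenvalues $\lambda_i$. The associated function $\Theta$ has real coefficients.

*A test vector.* Put
$$d_i=\frac1{a_i}\operatorname*{Res}_{\zeta=a_i}\frac1{\Theta(\zeta)},\qquad g(t)=\sum_id_ie^{-\lambda_it}.$$
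By conjugate symmetry, $g$ is real and
$$Q:=\sum_{i,j}d_i\bar d_jF(\lambda_i+\bar\lambda_j)=\sum_{i,j}d_id_jF(\lambda_i+\lambda_j).$$
By Lemma A.3, it suffices to show that $Q<0$. For $z\in D$ with $\operatorname{Re}z>0$, (11) reads
$$F(z)=\sum_{k\ge1}e^{-kz}\Big(1-\frac{k\sigma^2z^2}2\Big)+e^{-z}\Delta_1(z).$$
Therefore
$$Q=\sum_{k\ge1}g(k)^2-\sigma^2\sum_{k\ge1}k\big(g'(k)^2+g(k)g''(k)\big)+Q_1, \tag{13}$$
where
$$Q_1=\frac1{(2\pi i)^2}\oint_\Gamma\oint_\Gamma\frac{\Delta_1(-\log\zeta-\log\zeta')}{\Theta(\zeta)\Theta(\zeta')}\,d\zeta\,d\zeta' .$$

*The remainder.* We have $1/\Theta=O(e^{\kappa_1H})$ on $\Gamma$. On the rays this is Lemma B.1, and on the outer arc $|1/\Theta|\le1$. On the inner arc, $|1/\Theta|\le e^h(1+O(e^{-H}))^n=O(e^h)$. Hence
$$Q_1=O(\sigma^3\ell^3e^{2\kappa_1H})=o(1).$$

*The sums.* For integers $k\ge1$ and $j\ge0$, the residue theorem gives
$$g^{(j)}(k)=\frac1{2\pi i}\oint\frac{(\log\zeta)^j\,\zeta^{k-1}}{\Theta(\zeta)}\,d\zeta, \tag{14}$$
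taken around the unit disc slit along $[-1,0]$.

For $j=0$ the two sides of the slit cancel. Since $1/\Theta=\bar\Theta$ on the unit circle, $g(k)$ is the $k$-th Taylor coefficient of $\Theta$. Thus $\sum_k g(k)^2\le1$.

The poles of $\Theta$ have modulus at least $e^{\alpha_0/2}$, so each of its factors has modulus $1+O(1/n)$ on $|\zeta|=1+1/n$. Cauchy's estimate gives $g(k)=O((1+1/n)^{-k})$, and hence $\sum_kk|g(k)|=O(n^2)$. By (14) and Lemma B.1, $g''(k)=O(e^{\kappa_1H})$ uniformly in $k$. It follows that
$$\sigma^2\sum_kk\,|g(k)g''(k)|=O(\sigma^2\ell^2e^{\kappa_1H})=o(1).$$

Finally take $j=k=1$ in (14). The circle contributes at most $\pi$ in modulus, and the slit contributes $\pm\int_0^1dt/\Theta(-t)$. This integrand is real and has constant sign. By (12),
$$|g'(1)|\ge|\mathcal I|\,e^{\kappa_0h}-\pi,$$
so $\sigma|g'(1)|\to\infty$. Now (13) gives $Q\le1-\sigma^2g'(1)^2+o(1)<0$ for small $\sigma$.

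Thus $C_\Omega\le(1+\delta)\ell/\kappa_0$. Letting $\kappa_0,\kappa_1\to\kappa$ and $\delta\to0$ in B.3 and B.4 finishes the proof. ∎

## Appendix C. Proof of Theorem 3.1 for $w\ge\pi$

Again let $m=1$, and put $\varepsilon=2\pi^2\sigma^2$. Since $C_\infty\le C_\Omega\le C_\pi$, it suffices to bound $C_\pi$ from above and $C_\infty$ from below.

### C.1. Upper bound

Fix $\theta\in(1/2,1)$ and let $h=\theta\varepsilon$. By (8),
$$M(h)-1=\theta\varepsilon+O(\sigma^3),\qquad |M(h+2\pi i)-1|=(1-\theta)\varepsilon+O(\sigma^3).$$
For small $\sigma$, a controllable single-input plant with eigenvalues $h/2\pm i\pi$ therefore violates the conclusion of Lemma A.3. Hence $C_\pi\le(1+o(1))\varepsilon/2$.

### C.2. The poles of $F$

Fix $\theta\in(0,1)$ and put $c=\theta\varepsilon$. We will show that, for small $\sigma$, every admissible plant with $2h(A)\le c$ is stabilized.

First, there is $c_1>0$, depending only on $\Lambda$, such that
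$$|\phi(iy)|\le1-c_1\min(y^2,1)\qquad(y\in\mathbb R). \tag{15}$$
For $|y|$ below some $y_0$ this follows from (8). Let $|y|\ge y_0$, and let $\beta$ be any phase. The set of $t\in[-2,2]$ for which $yt-\beta$ is within $\eta$ of $2\pi\mathbb Z$ has length $O(\eta)$. For small fixed $\eta$, Chebyshev's inequality and the density bound show that $\xi$ lies in $[-2,2]$ but outside this set with probability at least $1/2$. Hence $\operatorname{Re}(e^{-i\beta}\phi(iy))\le1-(1-\cos\eta)/2$, which proves (15).

Fix an integer $j_0$ with $4\pi^2/(c_1j_0^2)\le(1-\theta)/2$. Put $z_j=\varepsilon j^2+2\pi ij$, and let $z=a+i\omega$ with $0\le a\le c$.

If $|\omega|\ge(2j_0+1)\pi$, then for small $\sigma$
$$|M(z)|\le|M(i\omega)|+M(a)-1\le1-c_1\sigma^2j_0^2+2\varepsilon\le1-\tfrac12c_1\sigma^2j_0^2. \tag{16}$$
If instead $|\omega-2\pi j|\le\pi$ with $|j|\le j_0$, then (8) gives
$$M(z)=\exp\big((z-z_j)(1+O(\sigma))\big). \tag{17}$$
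Indeed, for $j\neq0$ the error in the exponent is $O(\sigma^2|z-z_j|+\sigma^3)$, while $|z-z_j|\ge(1-\theta)\varepsilon$. For $j=0$ the error is $O(\sigma^2|z|^2)$.

By (16) and (17), $M\ne1$ for $0<\operatorname{Re}z\le c$, so Lemma A.4 applies. Write
$$R(z)=\sum_{0<|j|\le j_0}\frac1{z_j-z}+R_1(z).$$
The function $R_1$ is analytic and bounded on $\operatorname{Re}z\le c$. On the line $\operatorname{Re}z=c$, (17) gives $F(z)=1/(z-z_j)+O(1/\sigma)$ in its range of $\omega$. Together with (16), this yields
$$\sup_{\operatorname{Re}z=c}|R_1(z)|\le\frac2{c_1\sigma^2j_0^2}+O(1/\sigma).$$
In the coordinates of Lemma A.4, we conclude that
$$\|R_1(\mathcal A)(BB^\top)\|\le\frac{1-\theta}2+o(1). \tag{18}$$

### C.3. The contribution of the poles

Let $y$ be a real unit vector. Define
$$N(t)=|e^{A^\top t}y|^2,\qquad \psi(t)=N'(t)=|B^\top e^{A^\top t}y|^2 .$$
Then $0\le\psi\le cN$ and $1\le N(t)\le e^{ct}$. For $j\ne0$,
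$$I_j:=y^\top(z_j-\mathcal A)^{-1}(BB^\top)\,y=\int_0^\infty e^{-z_jt}\psi(t)\,dt .$$
We claim that, uniformly in the plant and in $y$,
$$\sum_{0<|j|\le j_0}|I_j|\le\theta+o(1). \tag{19}$$
By (7), (18) and (19), $y^\top Gy\ge(1-\theta)/2-o(1)>0$. Lemma A.2 then gives $C_\infty\ge\theta\varepsilon/2$, as required.

To prove (19), let $L=1/\sigma$ and introduce the local Fourier coefficients
$$\psi_j(t)=\frac1L\int_0^L\psi(t+r)e^{-2\pi ijr}dr .$$
Write $A^\top=U+BB^\top/2$ with $U$ skew-symmetric. Then $\|e^{A^\top r}-e^{Ur}\|\le e^{cr/2}-1$. With $y_t=e^{A^\top t}y$, it follows that
$$\Big|\psi(t+r)-|B^\top e^{Ur}y_t|^2\Big|\le cN(t)(e^{cr}-1)=o(1)\,cN(t)\qquad(0\le r\le L).$$

Expand $y_t$ in an orthonormal eigenbasis $(e_k)$ of $U$. The function $r\mapsto|B^\top e^{Ur}y_t|^2$ is a linear combination of exponentials $e^{i\omega r}$. The moduli of its coefficients sum to at most
$$\Big(\sum_k|e_k^*y_t|\,|B^\top e_k|\Big)^2\le N(t)\operatorname{tr}BB^\top\le cN(t).$$
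For any real $\omega$, at most one integer $j$ has $|\omega-2\pi j|<\pi$. Hence
$$\sum_{|j|\le j_0}\Big|\frac1L\int_0^Le^{i(\omega-2\pi j)r}dr\Big|\le1+\frac{2j_0+1}L .$$
Combining the last three displays, we obtain
$$\psi_0(t)+\sum_{0<|j|\le j_0}|\psi_j(t)|\le(1+o(1))\,cN(t). \tag{20}$$

Next let $z=a+2\pi ij$ with $\varepsilon\le a\le\varepsilon j_0^2$. By Fubini's theorem,
$$\int_0^\infty e^{-zt}\psi_j(t)\,dt=\frac1L\int_0^Le^{ar}\int_r^\infty e^{-zt}\psi(t)\,dt\,dr=\int_0^\infty e^{-zt}\psi(t)\,dt+o(1).$$
Here we used $\varepsilon L\to0$ and $\int_0^\infty e^{-\varepsilon t}cN\,dt\le\theta/(1-\theta)$. Apply this with $z=z_j$ for $j\ne0$, and with $z=\varepsilon$ for $j=0$. Then (20) and an integration by parts give
$$\sum_{0<|j|\le j_0}|I_j|\le\int_0^\infty e^{-\varepsilon t}(cN-N')\,dt+o(1)=1-(\varepsilon-c)\int_0^\infty e^{-\varepsilon t}N\,dt+o(1).$$
Since $N\ge1$, this proves (19). ∎

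## Appendix D. Proof of Theorem 3.2

Let $0<a<C_\infty$ and $\omega\ne0$. A controllable single-input plant with eigenvalues $(a\pm i\omega)/2$ has entropy $a$, so it is stabilized. Thus $M(a)<\infty$, and Lemma A.3 gives $|F(a+i\omega)|<F(a)$. This proves $C_\infty\le C^{\rm osc}$.

Now let $0<c<C^{\rm osc}$. By (4), Lemma A.4 applies. On the line $\operatorname{Re}z=c$,
$$|R(z)|\le\frac1{mc}+\frac1{M(c)-1}\le\frac2{mc}.$$
If an admissible plant has entropy $h<c/4$, then (7) gives $G\succeq m^{-1}(1-4h/c)I\succ0$. By Lemma A.2, $C_\infty\ge c/4$. ∎

## Appendix E. Proof of Theorem 3.3

*Part 1.* Renewal timing satisfies (J) by the Riemann–Lebesgue lemma. It satisfies (R) by the Chernoff bound for the lower tail of a sum of nonnegative variables. The claim follows from Theorem 5.1.

*Part 2.* Put
$$q=\frac1m-u\ge0,\qquad \bar f(t)=\int_t^\infty f,\qquad V(t)=\int_t^\infty\bar f .$$
The renewal identity $\bar f+\bar f*u=1$ gives
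$$\bar f*q=\bar f-V/m .$$
The left side is nonnegative, so $V'\le-V/m$ and $V(t)\le me^{-t/m}$. For $0<c<1/m$, both $M(c)$ and $\int_0^\infty e^{ct}\bar f\,dt$ are therefore finite. Since $\bar f*q\le\bar f$, Tonelli's theorem gives $\int_0^\infty e^{ct}q\,dt\le1$.

For $\operatorname{Re}z<0$ we have $\int_0^\infty e^{zt}u\,dt=M(z)/(1-M(z))$. Equivalently,
$$(M(z)-1)\Big(\frac1{mz}-1+\int_0^\infty e^{zt}q(t)\,dt\Big)=1 .$$
This identity extends analytically to $\operatorname{Re}z<1/m$. In that half-plane, it shows that $M(z)\ne1$ for $z\neq0$ and that $R(z)=1-\int_0^\infty e^{zt}q\,dt$. For an admissible plant with $2h<1/m$, Lemma A.4 now gives
$$G=\frac Im-BB^\top+\int_0^\infty q(t)\,e^{At}BB^\top e^{A^\top t}dt\succeq\Big(\frac1m-2h\Big)I\succ0 .$$
The plant is stabilized by Lemma A.2.

*Part 3.* Let $m=1$ and $h=(1+\delta)\pi^2\sigma^2$. The weight $W=1+h\min(\tau,1)$ satisfies $W\le e^{h\tau}$ and $\langle W\rangle\ge1+h(1-\sigma)$.

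For $|\beta-\pi|\le2\pi^2\sigma^2$, put $Y=\beta\tau-\pi$. Then $\langle Y\rangle=\beta-\pi$ and $\langle Y^2\rangle=(1+o(1))\pi^2\sigma^2$. For small $\sigma$,
$$\big|\langle W\sin2Y\rangle-2(\beta-\pi)\big|\le2\langle Y^2\rangle+2h\langle|Y|\rangle\le3\pi^2\sigma^2 .$$
By the intermediate value theorem, some such $\beta$ has $\langle W\sin2Y\rangle=0$. Take
$$A=\begin{bmatrix}h/2&\beta\\-\beta&h/2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad S=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
This plant is controllable and has entropy $h$. If $M(h)=\infty$, it is not stabilized. Otherwise
$$\mathcal K(S)\succeq\operatorname{diag}\big(\langle W\cos^2Y\rangle,\ \langle W\sin^2Y\rangle\big),$$
and $\langle W\cos^2Y\rangle\ge\langle W\rangle-(1+h)\langle Y^2\rangle\ge1$ for small $\sigma$. Thus (5) holds, and $C_\infty\le h$. All of these estimates depend on $f$ only through $\sigma$. ∎

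## Appendix F. Proof of Theorem 5.1

Choose $m'<m$ with $2Hm'>1$. By (R), there is $\gamma>0$ such that $\mathbb P(t_s<m's)\le e^{-\gamma s}$ for large $s$. Choose an even $n$ so large that $\rho=1-1/n-1/n^2$ satisfies
$$\rho>e^{-\gamma},\qquad \rho\,e^{2Hm'/n}>1. \tag{21}$$
By (J), there is $\omega_0>0$ such that $\chi(\omega)\le1/n^2$ for $|\omega|\ge\omega_0$.

Let $U$ be block diagonal, with $2\times2$ skew-symmetric blocks and eigenvalues $\pm i\omega_0,\pm3i\omega_0,\dots,\pm(n-1)i\omega_0$. Put
$$A=\frac HnI+U,\qquad b=\sqrt{2/n}\;(1,0,1,0,\dots,1,0)^\top .$$
In an orthonormal eigenbasis of $U$, every coordinate of $b$ has modulus $n^{-1/2}$. Hence $(A,b)$ is controllable, and its entropy is $H$.

Let $y$ be any $\mathcal G_s$-measurable real unit vector, with coordinates $y_k$ in this basis. Separating diagonal and off-diagonal terms gives
$$\big\langle(b^\top e^{U\tau_{s+1}}y)^2\mid\mathcal G_s\big\rangle\le\frac1n+\frac1{n^2}\Big(\sum_k\frac{|y_k|}{\sqrt n}\Big)^2\le1-\rho. \tag{22}$$

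Let $V_s=|x(t_s^-)|^2-(b^\top x(t_s^-))^2$, and choose an initial state with $V_0=1$. Whatever input is used, $|x(t_s^+)|^2\ge V_s$. Write $x(t_s^+)=|x(t_s^+)|\,y$, with a fixed choice of the unit vector $y$ if the state is zero. Put $Z_{s+1}=(b^\top e^{U\tau_{s+1}}y)^2$. Then
$$V_{s+1}\ge e^{2H\tau_{s+1}/n}(1-Z_{s+1})V_s .$$
The product $\Pi_s=\prod_{k=1}^s(1-Z_k)$ lies in $[0,1]$, and (22) gives $\langle\Pi_s\rangle\ge\rho^s$. For large $s$, it follows that
$$\langle|x(t_s^-)|^2\rangle\ge\langle e^{2Ht_s/n}\,\Pi_s\rangle\ge e^{2Hm's/n}\big(\rho^s-e^{-\gamma s}\big).$$
By (21), the right side grows exponentially. ∎
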